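# A tight asymptotic bound of 8/7 for generalized cost variable sized bin packing with bounded worst-case migration

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized cost variable sized bin packing, every bin type has a size and an unrelated cost. Like classical bin packing, this problem has an APTAS. For classical bin packing, a near optimal solution can also be maintained while items arrive and depart, where each step repacks a total size proportional to the size of the item of that step. We ask whether this is still possible with general costs, when the bin types are known in advance.

We show that it is not, and that the infimum of the achievable asymptotic competitive ratios is exactly $8/7$. The lower bound needs only two bin types and no departures. For every fixed $\varepsilon>0$, we give a deterministic polynomial time algorithm of asymptotic ratio $8/7+\varepsilon$ that handles arrivals and departures. Its migration factor is not amortized and depends only on $\varepsilon$. If the cost of every bin equals its size, a variant of the algorithm has ratio $1+\varepsilon$.

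## 1 Introduction

Bin packing with several bin sizes goes back to Friesen and Langston [10], who let the cost of a bin be its size. Kang and Park [13] considered price lists in which larger bins are cheaper per unit of size. Epstein and Levin [6] removed all assumptions on the prices, and named the resulting problem GENERALIZED COST VARIABLE SIZED BIN PACKING (GCVS).

In GCVS there are $r$ bin types, each in unlimited supply. Their sizes are $1=b_1>\dots>b_r$, and their positive costs $c_1,\dots,c_r$ are scaled so that $c_1=1$. We call $c_i/b_i$ the *unit cost* of type $i$. Items with sizes in $(0,1]$ must be packed without exceeding the size of any bin, and we pay for every non-empty bin. All numbers are rational, and OPT denotes the minimum cost.

In the offline setting, general costs do not change the asymptotic approximability. Asymptotic polynomial time approximation schemes (APTAS) were obtained by Fernandez de la Vega and Lueker [9] for identical bins, by Murgolo [14] for the case $c_i=b_i$, and by Epstein and Levin [6] for GCVS. The last scheme was later improved to a fully polynomial one [8].

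In storage applications the set of items keeps changing, and moving data is expensive. We therefore study GCVS in the migration model of Sanders, Sivadasan and Skutella [15]. The bin types are given in advance, and in each step one item arrives or departs. An algorithm has *migration factor* $\gamma$ if, in a step whose item has size $s$, the other items that change their bins have total size at most $\gamma s$. Unused migration cannot be saved for later steps. The *asymptotic competitive ratio* is the infimum of the values $R$ for which the cost after every step is at most $R\cdot\mathrm{OPT}$ plus a constant. Here OPT refers to the items that are currently present.

For identical bins, no online algorithm without migration has a ratio below $1.54$ [1], whereas a constant migration factor suffices for the ratio $1+\varepsilon$. Such a *robust APTAS* was first designed by Epstein and Levin [7]. Jansen and Klein [12] made the migration factor polynomial in $1/\varepsilon$, and Berndt, Jansen and Klein [4] allowed departures as well. Some covering problems behave differently: machine covering has no robust scheme [16], and the tight ratio for bin covering is $3/2$ [3]. A general framework for packing problems is known for the weaker requirement of amortized migration [2]. We are not aware of earlier work on the migration factor for packing with several bin types.

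We ask whether the APTAS for GCVS can be made robust, and if not, how much is lost. Our results are as follows.

* No ratio below $8/7$ can be guaranteed with a finite migration factor. This holds for two bin types and arrivals only, both when the unit cost decreases with the size and when it increases (Theorem 1).
* For every fixed $\varepsilon>0$, a deterministic polynomial time algorithm maintains a packing of cost at most $(8/7+\varepsilon)\mathrm{OPT}+C_\varepsilon$ under arrivals and departures. Its migration factor and the constant $C_\varepsilon$ depend only on $\varepsilon$, and not on the bin types or their number (Theorem 14).
* If $c_i=b_i$ for all $i$, the same holds with $1$ in place of $8/7$ (Theorem 15).

The loss is caused by free space. With general costs, a more expensive packing of the large items may leave additional free space, at a price below the unit cost of every bin type. This space is a bargain if tiny items arrive later, and is wasted otherwise. The algorithm must decide in advance, since a tiny item does not allow it to move a large one.

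**Outline.** Section 2 contains the lower bound. In Section 3 we simplify the set of bin types, and Section 4 gives an overview of the algorithm. In Section 5 we round the items and split the input into parts with a bounded range of unit costs. Section 6 is the core of the paper. It determines how much free space to buy at each scale of sizes, so that the losses of different scales do not compound. The algorithm is described in Section 7 and its cost is bounded in Section 8. Section 9 lists some open questions.

We fix $\varepsilon<1/100$ such that $K=1/\varepsilon$ is an integer. Constants hidden in the $O(\cdot)$ notation depend on $\varepsilon$ and on nothing else. We write $z^+=\max\{z,0\}$.

## 2 A lower bound

As in the lower bounds of [3, 4, 16], large items are followed by items that are too small to move them.

**Theorem 1** *Let $0<\delta<1/4$ be rational. Let the first bin type have size $1$ and cost $1$. Let the second have either size $1/2+\delta$ and cost $3/4$, or size $1-\delta$ and cost $2/3$. In both cases, every algorithm with a finite migration factor has asymptotic competitive ratio at least $(8-4\delta)/7$, even without departures.*

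**Proof.** Let $\gamma$ be the migration factor. A *tiny* item has size $(1/2-\delta)/k$ for an integer $k>\gamma$, so its arrival cannot move an item of size at least $1/2$.

In the first case, present $N$ items of size $1/2+\delta$, and then tiny items of total size $N(1/2-\delta)$. The optimal costs after the two phases are at most $3N/4$ and $N$. Suppose that the algorithm has $x$ bins of the second type after the first phase, so that its cost is $N-x/4$. These bins are full and never change, and all unit costs are at least $1$. Hence its final cost is at least
$$\tfrac34x+N-x\left(\tfrac12+\delta\right)\ \ge\ N+\tfrac x4-\delta N .$$
The two costs of the algorithm add up to at least $(8-4\delta)N/4$, while the two optimal costs add up to at most $7N/4$.

In the second case, present $2N$ items of size $1/2$, and then tiny items of total size $N(1-2\delta)$. The optimal costs are at most $N$ and $4N/3$. If the algorithm has $x$ bins with two items after the first phase, its cost is at least $x+\frac23(2N-2x)$. All unit costs are at least $2/3$, so its final cost is at least $x+\frac23(2N(1-\delta)-x)$. The sum is at least $(8-4\delta)N/3$, compared with $7N/3$.

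In both cases the claim follows by letting $N$ grow. ■

The inputs do not depend on the choices of the algorithm. Thus the bound also applies to the expected cost of a randomized algorithm that always respects its migration factor.

## 3 Some reductions

We first modify the bin types. The first step of the next proof is the reduction of [6, Lemmas 1 and 2].

**Lemma 2** *In polynomial time we can delete some bin types, increase some costs, and select* main types *with sizes $1=e_1>\dots>e_L$ and unit costs $\rho_1,\dots,\rho_L$, so that the following holds. Let $e_{L+1}=0$, and say that a size in $(e_{\ell+1},e_\ell]$ has* level *$\ell$.*

*(a) $\rho_{\ell+1}\le\rho_\ell/(1+\varepsilon)$ for $\ell<L$.*

*(b) Every bin type of level $\ell$ has unit cost at least $\rho_\ell$ and size larger than $\varepsilon e_\ell$.*

*(c) The costs of all types add up to $O(1)$, and for every $z>0$ only $O(1)$ types have a cost in $[z,2z]$.*

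*(d) For every set of items, the new optimal cost satisfies $\mathrm{OPT}'\le(1+4\varepsilon)\mathrm{OPT}+O(1)$.*

**Proof.** Keep type 1, and scan the other types by decreasing size. Keep a type only if its cost is at most $1/(1+\varepsilon)$ times the cost of the last type kept. A deleted type can be replaced by a larger kept type, at the loss of a factor $1+\varepsilon$. The remaining costs decrease geometrically, which gives (c).

Type 1 is the first main type. Given main type $\ell$, the next one is the largest smaller type with unit cost at most $\rho_\ell/(1+\varepsilon)$, if there is one. Every type of level $\ell$ then has unit cost above $\rho_\ell/(1+\varepsilon)$. If this unit cost is below $\rho_\ell$, raise it to $\rho_\ell$. This loses another factor of $1+\varepsilon$ and preserves (c).

Finally, delete the types of level $\ell$ whose size is at most $\varepsilon e_\ell$. Given a solution, regard its bins of these types as items, and pack them by Next Fit into bins of main type $\ell$. All new bins except one per level are filled to a fraction of at least $1-\varepsilon$. Now (d) follows from (c) and from $(1+\varepsilon)^2/(1-\varepsilon)\le1+4\varepsilon$. ■

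From now on we use the modified types and costs, which can only overestimate the true cost of our packing. By (a) and (b), a bin that holds an item of level $\ell$ has unit cost at least $\rho_\ell$. Therefore, if item $j$ has size $s_j$ and level $\ell(j)$, then
$$\sum_j\rho_{\ell(j)}s_j\le \mathrm{OPT}'. \tag{1}$$

We use one earlier algorithm as a subroutine.

**Theorem 3 (Berndt, Jansen and Klein [4])** *For identical bins, with arrivals and departures, there is a deterministic polynomial time algorithm with non-amortized migration factor $O(1)$ that always uses at most $(1+\varepsilon)\mathrm{OPT}+O(1)$ bins.*

We apply it only to bins of some size $\kappa$ and items of size at most $\varepsilon\kappa$. If the total size of the items is $V$, Next Fit uses at most $V/((1-\varepsilon)\kappa)+1$ bins. Hence there is a constant $\beta=O(1)$ such that the number of bins of the subroutine is at most
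$$\frac{V}{(1-2\varepsilon)\kappa}+\beta . \tag{2}$$

## 4 Outline of the scheme

We round the large items of every level to $O(1)$ sizes. We then distribute the items among *windows*, which are packed independently. The unit costs inside a window differ by a bounded factor, but the sizes may differ arbitrarily.

The items of a window are divided into $O(1)$ *stages*, in decreasing order of size. A stage packs some of its items into bins of its own scale. Its other items are *loose*. They go into the free space of the much larger bins of earlier stages, or into additional bins if this space runs out. The packing of a stage never depends on later stages, so an item never moves a much larger one.

For every stage $i$ we define a budget $S_i$ and a reserve $F_i$. Up to small errors, the first $i$ stages must cost at most $S_i$ and leave free space $F_i$. Missing space may be replaced by the money needed to buy it later. The budget is $8/7$ times the optimum of a linear relaxation. The difficulty lies in the choice of the reserve. It must be affordable now, and it must allow the next stage to meet both its budget and its own reserve. We obtain such a reserve by valuing free space at a suitable random price.

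An item changes the budgets and reserves only in proportion to its size. Each stage can therefore follow them by moving a small part of the way towards an ideal fractional solution.

## 5 Linear grouping and windows

An item of level $\ell$ is *large* if its size exceeds $\varepsilon^3e_\ell$, and *small* otherwise. As in [6], we apply the linear grouping of [9] to each set of large items separately. Dynamic versions of linear grouping appear in [4, 7, 12]. For our purposes it suffices to rebuild the groups gradually.

Fix a level $\ell$. The arrivals and departures of its large items are divided into *epochs*. If $N$ such items are present when an epoch starts, let $k=\lfloor\varepsilon^4N\rfloor+1$. The *breakpoints* of the epoch are $e_\ell$ and the true size of every $k$-th item in sorted order. To *round* an item is to give it the smallest current breakpoint that is at least its true size.

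The epoch lasts for $k$ arrivals and departures. In each of them we round the new item, if there is one. We also round $\varepsilon^{-4}$ old items that were not yet rounded in this epoch, or all of them if fewer remain. Since $k\varepsilon^{-4}>N$, all items are rounded by the end of the epoch.

Thus every large item carries a breakpoint of the current or the previous epoch. We call these $O(1)$ breakpoints the *rounded sizes* of the level. A rounded item keeps its level and remains large. Small items keep their true sizes.

**Lemma 4** *At all times, the optimal cost $\mathrm{OPT}''$ of the rounded input is at most $(1+8\varepsilon)\mathrm{OPT}'+O(1)$.*

**Proof.** Suppose that level $\ell$ currently has $n$ large items. Let $N,k$ belong to the current epoch and $N',k'$ to the previous one (both are zero if there is none). From $n\ge N-k$ and $N\ge N'-k'$ we get $N,N'\le2n+4$, and hence $k,k'\le2\varepsilon^4n+2$.

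Fix $z$, and consider the items whose true size is below $z$ and whose rounded size is at least $z$. Those last rounded in the current epoch have true sizes in one interval that contains no current breakpoint. Fewer than $k$ of them were present when the epoch started, and at most $k$ arrived during it. The same argument applies to the previous epoch. So there are at most $d=2k+2k'\le8\varepsilon^4n+8$ such items.

It follows that the $(j+d)$-th largest rounded item is no larger than the $j$-th largest true item, and can take its place in an optimal packing. The $d$ largest rounded items receive separate bins of main type $\ell$. These cost at most $8\varepsilon\cdot n\varepsilon^3\rho_\ell e_\ell+8\rho_\ell e_\ell$. Summing over the levels, and using (1) and Lemma 2(c), proves the claim. ■

From now on, the size of a large item means its rounded size.

We next use overlapping ranges of unit costs, in the manner of the shifting technique [11]. They play the role of the nice solutions of [6]. The *band* of a unit cost $\rho$ is the integer $k$ with $\varepsilon^{k+1}<\rho\le\varepsilon^k$. The band of level $\ell$, and of its items, is the band of $\rho_\ell$.

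For an integer $a$, *window $a$* is *fed* by the items of bands $a+1,\dots,a+K$. It may use the bin types whose unit cost is at most $\varepsilon^a$ and whose level has band at most $a+K$. All these types belong to levels with bands in $[a,a+K]$, which we call the levels of the window. The main types of these levels are among them. We only create the at most $KL$ windows that can be fed. A bin type is used by at most $K+1$ windows. Thus, if $c^*_a$ is the largest cost of a type of window $a$, Lemma 2(c) gives
$$\sum_a c_a^*=O(1). \tag{3}$$

A *class* consists of the large items of one rounded size, or of the small items of one level $\ell$ with sizes in $(\varepsilon^3e_\ell(1+\varepsilon)^{-h-1},\varepsilon^3e_\ell(1+\varepsilon)^{-h}]$ for an integer $h\ge0$. The items of each class are divided among the $K$ windows that they feed, so that the numbers of items in these windows differ by at most one. An insertion into a class or a deletion from it requires moving at most one other item of the class.

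An *event* is the insertion of an item into a window or its deletion from a window. Rounding an item again counts as a deletion and an insertion. A step of the input with an item of size $s$ therefore causes $O(1)$ events, each with an item of size $O(s)$.

## 6 Pricing the free space

Fix a window, and scale its costs so that its smallest unit cost is $1$. All its unit costs are then at most $D=\varepsilon^{-K-1}$, so by Lemma 2(a) it has $O(1)$ levels. Let $c^*$ be its largest bin cost, which is also an upper bound on its bin sizes.

Cut the sequence of its levels after every level $\ell$ with $e_{\ell+1}\le\varepsilon^3e_\ell$. This gives $m=O(1)$ *clusters* of consecutive levels. Let $\ell_i$ be the last level of cluster $i$, and define
$$\theta_i=\rho_{\ell_i},\qquad t_i=\varepsilon^3e_{\ell_i}\qquad(1\le i\le m).$$
We also set $\theta_0=D/\varepsilon^3$, $\theta_{m+1}=\theta_m=1$, $t_0=\infty$ and $t_{m+1}=0$. The sequence $\theta_i$ is non-increasing.

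For $1\le i\le m+1$, *stage $i$* consists of the items of the window with sizes in $(t_i,t_{i-1}]$, and $V_i$ is their total size. A level that has small items ends a cluster. Hence stage $i$ consists of the small items of level $\ell_{i-1}$ (if $i>1$) and the large items of cluster $i$ (if $i\le m$). By Lemma 2, a bin type of cluster $i$ with size $b$ and cost $c$ satisfies
$$c\ge\theta_ib,\qquad b>t_i/\varepsilon^2,\qquad b=O(t_i). \tag{4}$$
Such a bin cannot hold an item of an earlier stage, or a small item of stage $i$.

A *pattern* $P$ of stage $i$ consists of a bin type of cluster $i$ and a non-empty multiset of rounded sizes of that cluster that fits into it. The multiplicities are not limited by the numbers of existing items. We denote by $b_P$, $c_P$ and $f_P$ the size of the bin, its cost and its free space, and by $P_\sigma$ the multiplicity of the size $\sigma$. By (4) and Lemma 2(c), a stage has $O(1)$ patterns. Stage $m+1$ has none.

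Let $n_\sigma$ be the number of items of size $\sigma$ in the window. A *fractional solution* of stage $i$ is a point of the polytope
$$X_i=\Big\{x\ge0:\ \sum_PP_\sigma x_P\le n_\sigma\ \text{ for all }\sigma\Big\}.$$
Its cost, its free space and the total size that it leaves loose are
$$c(x)=\sum_Pc_Px_P,\qquad f(x)=\sum_Pf_Px_P,\qquad u(x)=V_i-\sum_P(b_P-f_P)x_P .$$
A pattern that contains a size with $n_\sigma=0$ has $x_P=0$. So nothing changes when a new epoch adds or discards unused rounded sizes.

Suppose that stage $i$ buys space for its loose items at a price of $\pi$ per unit, and sells its free space at a price of $q$. The relevant pairs of prices form the polygon
$$\Omega_i=\{(\pi,q):\ 0\le q\le\theta_i,\ \ q\le\pi\le\theta_{i-1}\}.$$
For such a pair let
$$G_i(\pi,q)=\min_{x\in X_i}\big(c(x)+\pi u(x)-qf(x)\big).$$

A *$(\pi,q)$-weighting* of stage $i$ assigns the weight $y(s)=\pi s$ to every small size $s$ of the stage, and a weight $y(\sigma)\in[0,\pi\sigma]$ to every rounded size $\sigma$, such that
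$$\sum_\sigma P_\sigma y(\sigma)+qf_P\le c_P\quad\text{for every pattern }P. \tag{5}$$

**Lemma 5** *For $(\pi,q)\in\Omega_i$, the value $G_i(\pi,q)$ is the maximum total weight of the items of stage $i$ under a $(\pi,q)$-weighting.*

**Proof.** Without the requirement $y(\sigma)\ge0$ this is linear programming duality, where the multiplier of the constraint of $\sigma$ is $\pi\sigma-y(\sigma)$. Negative weights can be replaced by zero. Indeed, after this change (5) follows for $P$ from the old constraint of the pattern obtained by removing the sizes of negative weight. If no size remains, it follows from $qb_P\le c_P$. ■

We combine the stages by letting $\Gamma_0=0$ and
$$\Gamma_i(q)=\max_{q\le\pi\le\theta_{i-1}}\big(\Gamma_{i-1}(\pi)+G_i(\pi,q)\big)\qquad(0\le q\le\theta_i). \tag{6}$$
By Lemma 5, $\Gamma_i(q)$ is the maximum of a linear program with $O(1)$ variables and constraints, in which $q$ appears only on the right hand side. Hence $\Gamma_i$ is concave and piecewise linear, with $O(1)$ pieces. It can be viewed as the offline cost of the first $i$ stages when the remaining free space is sold at price $q$.

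Let $Z$ be a random variable that equals $1$ with probability $1/2$, and is otherwise uniform on $[1/2,1]$. Its mean is $7/8$. The *budget* and the *reserve* of stage $i$ are
$$S_i=\frac87\,\Gamma_i(0),\qquad F_i=\frac{8}{7\theta_i}\Big(\Gamma_i(0)-\mathbb E\,\Gamma_i(\theta_iZ)\Big). \tag{7}$$
These are deterministic numbers, and $S_0=F_0=0$.

**Lemma 6** *An event with an item of size $s$ in stage $k$ does not change $S_i$ and $F_i$ for $i<k$, and changes them by $O(s)$ for $i\ge k$.*

**Proof.** In the program of Lemma 5 for stage $k$, the event changes the objective by at most $\theta_0s$ and does not change the constraints. So $\Gamma_i$ changes by at most $\theta_0s$ at every point, and only if $i\ge k$. The claim follows since $\theta_i\ge1$. ■

The distribution of $Z$ is chosen for the sake of the following inequality.

**Lemma 7** *Let $0\le\mu\le1$. Let $J$ be independent of $Z$, with $J=1$ with probability $\mu$ and $J=0$ otherwise. Define*
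$$A=\min\Big\{1,\ \frac{2-JZ}{2-\mu}\Big\}.$$
*Then $\mathbb E(z-A)^+\le\mathbb E(z-Z)^+$ for all $z\le1$. In particular, $\mathbb EA\ge7/8$.*

**Proof.** For $z\le1/2$ both sides are zero. For $z\in[1/2,1]$ the right hand side is $(2z-1)^2/8$. Let $d=z(2-\mu)-1$, so that
$$(z-A)^+=\frac{J\,(Z-1+d)^+}{2-\mu}.$$
If $d\le0$ this is zero. Otherwise, the atom of $Z$ at $1$ contributes $d/2$ to $\mathbb E(Z-1+d)^+$. The rest of the distribution has density $1$, and contributes at most $d^2/2$. Since $1+d=z(2-\mu)$ and $\mu z+d=2z-1$, we obtain
$$\mathbb E(z-A)^+\le\frac{\mu}{2-\mu}\cdot\frac{d(1+d)}2=\frac{\mu z\cdot d}{2}\le\frac{(\mu z+d)^2}{8}=\frac{(2z-1)^2}{8}.$$
The last claim is the case $z=1$. ■

We can now prove the main lemma. It states that at all relevant prices, stage $i$ can afford to pass from the previous budget and reserve to its own.

**Lemma 8** *For $1\le i\le m+1$ and $(\pi,q)\in\Omega_i$,*
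$$S_{i-1}-\pi F_{i-1}+G_i(\pi,q)\le S_i-qF_i .$$

**Proof.** By continuity we may assume that $\pi>0$. Let $\mu=q/\theta_i$, take $J$ and $A$ from Lemma 7, and let $Q=\theta_iJZ$. Let $Q'=\theta_{i-1}J'Z$, where $J'\in\{0,1\}$ is independent of $Z$ and has mean $\pi/\theta_{i-1}$. By (7),
$$S_i-qF_i=\tfrac87\,\mathbb E\,\Gamma_i(Q),\qquad S_{i-1}-\pi F_{i-1}=\tfrac87\,\mathbb E\,\Gamma_{i-1}(Q').$$

For $\tau\in[0,1]$ consider the random price
$$\Pi=\max\big\{Q,\ \pi\min\{A,\tau\}\big\}.$$
Its mean is $\frac78q\le\frac78\pi$ for $\tau=0$, and by Lemma 7 it is at least $\frac78\pi$ for $\tau=1$. Fix $\tau$ such that $\mathbb E\,\Pi=\frac78\pi=\mathbb E\,Q'$. We always have $(\Pi,Q)\in\Omega_i$, so (6) gives $\Gamma_i(Q)\ge\Gamma_{i-1}(\Pi)+G_i(\Pi,Q)$. It therefore suffices to prove
$$\mathbb E\,G_i(\Pi,Q)\ge\tfrac78\,G_i(\pi,q)\qquad\text{and}\qquad\mathbb E\,\Gamma_{i-1}(\Pi)\ge\mathbb E\,\Gamma_{i-1}(Q'). \tag{8}$$

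For the first inequality, let $y$ be an optimal $(\pi,q)$-weighting. We show that $(\Pi/\pi)y$ is always a $(\Pi,Q)$-weighting. Lemma 5 then gives $G_i(\Pi,Q)\ge(\Pi/\pi)G_i(\pi,q)$, and we take expectations. Only (5) has to be checked. If $\Pi=Q$, its left hand side is at most $Qb_P\le c_P$. So assume that $\Pi\le\pi A$.

Suppose first that $P$ is more than half full. Then $f_P\le c_P/(2\theta_i)$ by (4). The left hand side of (5) is at most
$$A(c_P-qf_P)+Qf_P .$$
This expression is affine in $f_P$. At $f_P=0$ it equals $Ac_P\le c_P$. At $f_P=c_P/(2\theta_i)$ it equals $\frac12c_P\big(A(2-\mu)+JZ\big)\le c_P$. Thus (5) holds for $P$.

If $P$ is at most half full, doubling its contents gives another pattern. The constraint of $P$ is the average of the constraint of the doubled pattern and the inequality $Qb_P\le c_P$. Repeated doubling reduces this case to the previous one.

We turn to the second inequality of (8). The function $\Gamma_{i-1}$ is concave and piecewise linear. So it is an affine function minus a non-negative combination of functions $p\mapsto(p-z)^+$ with $z\ge0$. Since $\Pi$ and $Q'$ have the same mean, it suffices to show that for every $z\ge0$,
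$$\mathbb E(\Pi-z)^+\le\mathbb E(Q'-z)^+=\pi\,\mathbb E(Z-z/\theta_{i-1})^+. \tag{9}$$

If $z\ge\pi\tau$, then $(\Pi-z)^+=(Q-z)^+$, whose mean is $q\,\mathbb E(Z-z/\theta_i)^+$. Now (9) follows from $q\le\pi$ and $\theta_i\le\theta_{i-1}$.

If $z<\pi\tau$, then $(z-\Pi)^+\le(z-\pi A)^+$, and Lemma 7 gives $\mathbb E(z-\Pi)^+\le\mathbb E(z-\pi Z)^+$. The variables $\Pi$ and $\pi Z$ have the same mean, so
$$\mathbb E(\Pi-z)^+\le\mathbb E(\pi Z-z)^+=\pi\,\mathbb E(Z-z/\pi)^+ .$$
Now (9) follows from $\pi\le\theta_{i-1}$. ■

Random dual prices are a familiar tool in online matching [5]. Here they serve only to define and analyze the numbers in (7).

## 7 The main scheme

We continue to consider a single window. For $x\in X_i$ define
$$\Psi_i(x)=\max_{(\pi,q)\in\Omega_i}\Big(c(x)+\pi\big(u(x)-F_{i-1}\big)+q\big(F_i-f(x)\big)\Big).$$
Informally, this is the cost of $x$ together with the space that must be bought, if stage $i$ receives free space $F_{i-1}$ and has to pass on $F_i$. The function $\Psi_i$ is convex. The expression being maximized is affine in $x$ and affine in $(\pi,q)$. The minimax theorem and Lemma 8 therefore give
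$$\min_{x\in X_i}\Psi_i(x)\le S_i-S_{i-1}. \tag{10}$$

**Fractional solutions.** For every stage the scheme keeps a point $x^i\in X_i$, initially zero, such that
$$\Psi_i(x^i)\le S_i-S_{i-1}+\varepsilon V_i. \tag{11}$$

Consider an event with an item of size $s$ in stage $k$. If it deletes a large item, replace $x^k_P$ by $(x^k_P-1)^+$ for every pattern that contains the size $s$. The number of covered items of this size drops by at least one or becomes zero, so $x^k\in X_k$ again.

By (4), the values $c(x^k)$, $u(x^k)$ and $f(x^k)$ have changed by $O(s)$. Together with Lemma 6, this shows that (11) is violated by at most $Cs$, for a fixed positive constant $C=O(1)$, and only for $i\ge k$. For every $i\ge k$ we compute a minimizer $\hat x^i$ of $\Psi_i$ over $X_i$, and set
$$x^i\leftarrow(1-\lambda_i)x^i+\lambda_i\hat x^i,\qquad\text{where }\ \lambda_i=\frac{Cs}{\varepsilon V_i+Cs}.$$
By convexity and (10), $\Psi_i(x^i)$ now exceeds $S_i-S_{i-1}$ by at most $(1-\lambda_i)(\varepsilon V_i+Cs)=\varepsilon V_i$. Thus (11) is restored. Improving a small part of a fractional solution is also the idea behind [12].

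**Pattern bins.** For every pattern $P$ of stage $i$ we keep exactly $\lfloor x^i_P\rfloor$ *pattern bins*, filled with large items as prescribed by $P$. There are enough items for this since $x^i\in X_i$. All other items are *loose*. After an event, we first close the pattern bin of the deleted item if that item was not loose. We then close surplus pattern bins and open the missing ones.

**Lemma 9** *The pattern bins that are opened or closed in an event with an item of size $s$ have total size $O(s)$.*

**Proof.** Let $k$ be the stage of the event. Only stages $i\ge k$ are affected, and their patterns satisfy $b_P=O(t_i)=O(s)$. Every pattern contains a size above $t_i$, so $\sum_Pb_Px_P=O(V_i)$ for all $x\in X_i$. Hence the changes of the numbers $b_Px^i_P$ have total absolute value $O(s)+O(\lambda_iV_i)=O(s)$. Rounding down and the bin of the deleted item account for $O(1)$ further bins. ■

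**Loose items.** A loose item of stage 1 is large. We put it alone into a bin of the main type of its level. The cost of this bin is at most $\theta_0$ times the size of the item.

The stages $i=2,\dots,m+1$ are handled in this order. The *hosts* of stage $i$ are the pattern bins of the earlier stages. The *room* of a host with pattern $P$ is $f_P$ minus the total size of the loose items of stages before $i$ that it contains. Let $\kappa=t_{i-1}/\varepsilon$. Every item of stage $i$ has size at most $\varepsilon\kappa$, and by (4) every host has size larger than $\kappa/\varepsilon$. A host with room $v$ offers $\lfloor v/\kappa\rfloor$ *slots*. Let $h$ be the total number of slots, and let
$$H=(1-2\varepsilon)\,\kappa\,(h-\beta)^+ .$$

Sort the loose items of stage $i$ by non-increasing size, breaking ties by arrival time. The longest prefix with total size at most $H$ consists of the *inner* items, and the rest are *outer* items. We run two copies of the algorithm of Theorem 3. After an event, each copy is given the deletions and insertions that turn its old set of items into its new one.

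The first copy packs the inner items into *containers* of size $\kappa$. By (2), at most $h$ containers are non-empty, so each of them can be given its own slot. A non-empty container keeps its slot as long as the slot exists, and takes a free slot if it has none. Containers are only used for bookkeeping: their unused space counts as room for later stages.

The second copy packs the outer items into bins of main type $\ell_{i-1}$, whose unit cost is $\theta_{i-1}$.

**Lemma 10** *An event with an item of size $s$ moves items of total size $O(s)$.*

**Proof.** Let $k$ be the stage of the event. The stages before $k$ do not change. We show by induction on $i\ge k$ that the items of stage $i$ that are inserted, deleted or moved have total size $O(s)$. This suffices since there are $O(1)$ stages. By Lemma 9, the items that enter or leave the patterns of stage $i$, or its set of loose items, have total size $O(s)$. This settles the case $i=1$, so let $i\ge2$.

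Keep $H$ fixed for the moment, and insert one loose item of size $s'$. No outer item becomes inner. The items that become outer follow the new item in the sorted order, so the first of them has size at most $s'$. The others have total size less than $s'$, since otherwise the first one would still fit. Thus their total size is below $2s'$. A deletion is the reverse of an insertion, and satisfies the same bound.

If $i=k$, the slots and $H$ do not change. If $i>k$, then $s>t_{i-1}=\varepsilon\kappa$. The rooms change only through hosts that are opened or closed, and through loose items of earlier stages. By Lemma 9 and the induction hypothesis, these objects have total size $O(s)$, and each of them is larger than $\varepsilon\kappa$. Hence $O(s/\kappa)$ hosts are affected, and $O(s/\kappa)$ slots appear or disappear. The containers that lose their slots hold a total size of $O(s)$. Moreover, $H$ changes by $O(s)$, which changes the prefix by a total size of at most $O(s)+t_{i-1}=O(s)$.

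Altogether, the updates given to the two copies of the subroutine have total size $O(s)$. By Theorem 3, so do the items that these copies move. ■

**Corollary 11** *The scheme has migration factor $O(1)$. For fixed $\varepsilon$, each step takes time polynomial in the length of the input seen so far, including the list of bin types.*

**Proof.** The first claim follows from Lemma 10, since a step with an item of size $s$ causes $O(1)$ events with items of size $O(s)$.

The $O(1)$ linear pieces of $\Gamma_i$ can be found by enumerating the bases of a linear program of constant dimension. So $S_i$ and $F_i$ can be computed exactly. The polygon $\Omega_i$ has at most four vertices, so $\hat x^i$ is also the solution of such a program. Neither $\hat x^i$ nor $\lambda_i$ depends on $x^i$, and hence each event adds only polynomially many bits to $x^i$. All other operations clearly take polynomial time. ■

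## 8 Analysis

Let $\Lambda=\Gamma_{m+1}(0)$, and let $\Lambda_a$ be this value for window $a$ after undoing the scaling of its costs. We first compare these values with the optimal cost.

**Lemma 12** *In every window, $\Lambda\ge\sum_iV_i$. Moreover,*
$$\sum_a\Lambda_a\le(1+\varepsilon)(1+3\varepsilon)\mathrm{OPT}''+O(1).$$

**Proof.** The function $y(s)=s$ is a $(1,q)$-weighting of every stage for every $q\le1$. Choosing $\pi=1$ throughout (6) proves the first claim.

Unfolding (6) gives prices $p_0\ge\dots\ge p_{m+1}=0$ with $p_i\le\theta_i$, and a $(p_{i-1},p_i)$-weighting of each stage $i$, under which the items of the window have total weight $\Lambda$. These weights depend only on sizes. So they are defined for all current items that feed the window, including those that were assigned to other windows.

Consider any multiset of such sizes that fits into a bin type of cluster $i$. It consists of rounded sizes of cluster $i$ and of sizes of later stages. The latter have weight at most $p_i$ per unit of size. By (5), or by (4) if only later stages appear, the weight of the multiset is at most the cost of the bin.

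Undo the scaling, and denote the weights of window $a$ by $y_a$. An item of size $s$ and level $\ell$ fits $\lfloor e_\ell/s\rfloor\ge e_\ell/(2s)$ times into main type $\ell$, so $y_a(s)\le2\rho_\ell s$. Let $\bar y(s)$ be the average of $y_a(s)$ over the $K$ windows that the item feeds.

From a class with $n$ items, a window holds at most $n/K+1$. The weights within a class differ by a factor of at most $1+\varepsilon$. Taking one item from every class that feeds window $a$ gives a total weight of $O(c_a^*)$, because there are $O(1)$ large classes and the sizes of the small classes of a level decrease geometrically. Using (3), we get
$$\sum_a\Lambda_a\le(1+\varepsilon)\sum_j\bar y(s_j)+O(1).$$

It remains to show that the items in a bin of cost $c$ of an optimal packing have total $\bar y$-weight at most $(1+3\varepsilon)c$. Let the unit cost $\rho$ of this bin have band $k$. All its items have band at least $k$. An item of level $\ell$ and band at least $k+2$ has $\rho_\ell<\varepsilon\rho$, so these items weigh at most $2\varepsilon c$ in total.

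The items of bands $k$ and $k+1$ feed only the $K+1$ windows $k-K,\dots,k$. If one of them feeds window $a$, then this window may use the type of the bin. Indeed, $\rho\le\varepsilon^k\le\varepsilon^a$, and the band of the level of the bin is at most the band of the item, which is at most $a+K$. So each of these windows gives a weight of at most $c$ to the items of the bin that feed it. The items of bands $k$ and $k+1$ thus have total $\bar y$-weight at most $(K+1)c/K=(1+\varepsilon)c$. ■

**Lemma 13** *The cost of the packing of a window is at most*
$$\frac{S_{m+1}+\varepsilon\Lambda}{(1-2\varepsilon)(1-3\varepsilon)}+O(c^*).$$

**Proof.** Let $\bar c_i$, $\bar u_i$ and $\bar f_i$ be the values of $c$, $u$ and $f$ at $\lfloor x^i\rfloor$. They differ from the values at $x^i$ by $O(c^*)$. Let $\bar b_i$ be the total size of the pattern bins of stage $i$. Let $o_i$ be the total size of its outer items, where $o_1=\bar u_1$. By (2), the cost of the packing is at most $T/(1-2\varepsilon)+O(c^*)$, where
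$$T=\sum_i\bar c_i+\sum_i\theta_{i-1}o_i .$$

We claim that whenever $o_i>0$,
$$\sum_{k\le i}o_k\le\sum_{k\le i}\bar u_k-\sum_{k<i}\big(\bar f_k-3\varepsilon\bar b_k\big)+O(c^*). \tag{12}$$
This is clear for $i=1$. For $i\ge2$, the hosts have total size $B=\sum_{k<i}\bar b_k$ and total room $v=\sum_{k<i}(\bar f_k-\bar u_k+o_k)$. Cutting the room of a host into slots loses less than an $\varepsilon$ fraction of its size, so $v-\varepsilon B\le\kappa h\le B$. Since there is an outer item, the total size of the inner items satisfies
$$\bar u_i-o_i>H-t_{i-1}\ge v-3\varepsilon B-O(c^*),$$
which is (12).

Define prices backwards. Let $p_{m+1}=0$, let $p_{i-1}=\theta_{i-1}$ if $o_i>0$, and let $p_{i-1}=p_i$ otherwise. Then $(p_{i-1},p_i)\in\Omega_i$ for all $i$. Multiply (12) by $p_{i-1}-p_i$, which is non-negative and vanishes unless $o_i>0$. Summing over $i$ gives
$$\sum_i\theta_{i-1}o_i=\sum_ip_{i-1}o_i\le\sum_i\big(p_{i-1}\bar u_i-p_i\bar f_i+3\varepsilon p_i\bar b_i\big)+O(c^*).$$
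By (4) we have $p_i\bar b_i\le\bar c_i$. Also, $\sum_i(p_iF_i-p_{i-1}F_{i-1})=0$, because $F_0=0$ and $p_{m+1}=0$. Therefore
$$(1-3\varepsilon)T\le\sum_i\Big(\bar c_i+p_{i-1}(\bar u_i-F_{i-1})+p_i(F_i-\bar f_i)\Big)+O(c^*)\le\sum_i\Psi_i(x^i)+O(c^*).$$
By (11) and Lemma 12, $\sum_i\Psi_i(x^i)\le S_{m+1}+\varepsilon\Lambda$. ■

We are ready for the main result.

**Theorem 14** *For every set of bin types with $b_1=c_1=1$, and every sequence of arrivals and departures, the scheme maintains a packing of cost at most $(8/7+30\varepsilon)\mathrm{OPT}+O(1)$. It is deterministic and runs in polynomial time for fixed $\varepsilon$. Its migration factor and its additive term depend only on $\varepsilon$. Consequently, the infimum of the asymptotic competitive ratios achievable for GCVS with a constant non-amortized migration factor is $8/7$.*

**Proof.** The migration factor and the running time are given by Corollary 11. In each window, $S_{m+1}=\frac87\Lambda$. Sum the bound of Lemma 13 over the windows, and apply (3) and Lemmas 12, 4 and 2. The cost is at most
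$$\Big(\frac87+\varepsilon\Big)\frac{(1+\varepsilon)(1+3\varepsilon)(1+8\varepsilon)(1+4\varepsilon)}{(1-2\varepsilon)(1-3\varepsilon)}\,\mathrm{OPT}+O(1).$$
For $\varepsilon<1/100$ the coefficient is at most $8/7+30\varepsilon$. The last claim follows from Theorem 1, by letting $\delta$ tend to zero. ■

Finally, we show that several bin sizes alone cause no loss.

**Theorem 15** *If $c_i=b_i$ for all bin types, a variant of the scheme maintains a packing of cost at most $(1+30\varepsilon)\mathrm{OPT}+O(1)$ under arrivals and departures. It has migration factor $O(1)$ and runs in polynomial time for fixed $\varepsilon$.*

**Proof.** All unit costs are $1$, so there is one level, and every window has $m=1$ and $\theta_1=\theta_2=1$. Replace (7) by
$$S_i=\Gamma_i(0),\qquad F_i=S_i-\sum_{k\le i}V_k .$$
Sections 7 and 8 use the budgets and reserves only through Lemmas 6 and 8, the equalities $S_0=F_0=0$, and the value of $S_{m+1}$, which is now $\Lambda$. Lemma 6 clearly remains true, so it suffices to verify Lemma 8.

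For $i=1$ we have $S_1=G_1(\theta_0,0)$. This minimum is attained by some $x$ with $u(x)=0$, since a bin for a single large item of size $\sigma$ costs at most $\theta_0\sigma$. Then $c(x)=S_1$ and $f(x)=c(x)-V_1=F_1$. Hence $G_1(\pi,q)\le S_1-qF_1$.

For $i=2$ we have $G_2(\pi,q)=\pi V_2$. Let $V=V_1+V_2$. We have $S_2\ge S_1$ by (6) and $S_2\ge V$ by Lemma 12. Since $q\le\pi\le1$,
$$S_1-\pi F_1+\pi V_2=(1-\pi)S_1+\pi V\le(1-q)S_2+qV=S_2-qF_2 .$$
The proof of Theorem 14 now applies with $1$ in place of $8/7$. ■

## 9 Concluding remarks

Identical bins, bins priced by their size, and bins with general costs all admit an APTAS. Bounded migration separates the last model from the first two. The worst case already occurs with two bin types and two scales of item sizes, and Lemma 8 shows that further scales do not increase the loss.

We made no attempt to optimize the migration factor, and our bound on it is far from polynomial in $1/\varepsilon$. We do not know whether a polynomial migration factor suffices for the ratio $8/7+\varepsilon$. It would also be interesting to determine the best ratio for each individual price list, and in particular to characterize the price lists that admit a robust APTAS.

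## References

[1] J. Balogh, J. Békési, G. Dósa, L. Epstein, and A. Levin. A new lower bound for classic online bin packing. arXiv:1807.05554, 2018.

[2] S. Berndt, V. Dreismann, K. Grage, K. Jansen, and I. Knof. Robust online algorithms for dynamic problems. arXiv:1905.07986, 2019.

[3] S. Berndt, L. Epstein, K. Jansen, A. Levin, M. Maack, and L. Rohwedder. Online bin covering with limited migration. arXiv:1904.06543, 2019.

[4] S. Berndt, K. Jansen, and K.-M. Klein. Fully dynamic bin packing revisited. *Mathematical Programming*, 179:109–155, 2020. Also arXiv:1411.0960.

[5] N. R. Devanur, K. Jain, and R. D. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In *Proc. of the 24th ACM-SIAM Symposium on Discrete Algorithms (SODA'13)*, pages 101–107, 2013.

[6] L. Epstein and A. Levin. An APTAS for generalized cost variable-sized bin packing. *SIAM Journal on Computing*, 38(1):411–428, 2008.

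[7] L. Epstein and A. Levin. A robust APTAS for the classical bin packing problem. *Mathematical Programming*, 119(1):33–49, 2009.

[8] L. Epstein and A. Levin. An AFPTAS for variable sized bin packing with general activation costs. *Journal of Computer and System Sciences*, 84:79–96, 2017.

[9] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.

[10] D. K. Friesen and M. A. Langston. Variable sized bin packing. *SIAM Journal on Computing*, 15:222–230, 1986.

[11] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

[12] K. Jansen and K.-M. Klein. A robust AFPTAS for online bin packing with polynomial migration. arXiv:1302.4213, 2013.

[13] J. Kang and S. Park. Algorithms for the variable sized bin packing problem. *European Journal of Operational Research*, 147(2):365–372, 2003.

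[14] F. D. Murgolo. An efficient approximation scheme for variable-sized bin packing. *SIAM Journal on Computing*, 16(1):149–161, 1987.

[15] P. Sanders, N. Sivadasan, and M. Skutella. Online scheduling with bounded migration. *Mathematics of Operations Research*, 34(2):481–498, 2009.

[16] M. Skutella and J. Verschae. A robust PTAS for machine covering and packing. In *Proc. of the 18th European Symposium on Algorithms (ESA'10)*, pages 36–47, 2010.
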